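# Beating the Steiner ratio for remote subsets of metric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following inverse of the Steiner problem: "Given a metric graph, choose a subset of its nodes, of *any* cardinality, whose minimum spanning tree is as heavy as possible." Keeping every node achieves the Steiner ratio 2, and we ask whether a polynomial time algorithm can do better.

We give: (1) a deterministic algorithm with approximation ratio $2-(\ln 2)/3<1.769$ for all metric graphs, (2) a deterministic algorithm with ratio $(\Delta+1/\Delta)/2$ when all weights lie in $[1,\Delta]$, and (3) a proof that the second ratio is optimal for $\Delta=2,\,3/2,\,4/3,\ldots$, provided that vertex cover cannot be approximated within a constant smaller than 2. Under this assumption, the best possible ratio is exactly $5/4$ for weights in $[1,2]$, and lies between $5/4$ and $1.769$ for general metric graphs.

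## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n\ge2$ nodes with positive rational edge weights $d(u,v)$. We call $G$ *metric* if $d$ obeys the triangle inequality. The weight of a tree $T$ is written $l(T)$. For a nonempty set $Q\subseteq V$, let $MST(Q)$ be a minimum spanning tree of the subgraph induced by $Q$, and put $f(Q)=l(MST(Q))$.

Deleting a node can increase $f$, because the node may have served as a Steiner point for the others. Halldórsson, Iwano, Katoh and Tokuyama [8] introduced the resulting problem and described it as an inverse of the Steiner problem.

**MST-remote subset problem:** Compute a nonempty $Q\subseteq V$ of maximum $f(Q)$. We denote the maximum by $OPT$.

In network terms, $OPT$ is the cost of reconnecting the surviving sites after the worst set of failures. It is observed in [8] that, for arbitrary weights, no constant approximation ratio is possible unless P = NP. The algorithms of [8] concern the *MST-remote $K$-set problem*, in which $|Q|=K$ is prescribed. For metric graphs they achieve ratio 4, and any ratio below 2 is shown to be NP-hard, even with weights 1 and 2.

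For the subset problem in a metric graph, ratio 2 is immediate: $MST(V)$ is a Steiner tree of every $Q$, so $OPT\le 2f(V)$. The same inequality gives ratio 2 for the Steiner problem itself, where Zelikovsky [18] was the first to obtain a smaller constant. Our question is:

*Can the Steiner ratio also be beaten in the inverse direction?*

We know of no earlier work on this question. The closest results concern matchings. Iwata and Ravi [10] gave a 3/2-approximation for finding an even subset, of any size, that maximizes the minimum perfect matching. Ahadi, Alimi, Alipour and Tayefeh [1] proved this ratio optimal under the Unique Games Conjecture. For spanning trees, deletion has been studied under a budget, both for nodes [3] and for edges [13, 14].

Two obvious approaches do not answer the question. Running a $K$-set algorithm for every $K$ inherits a guarantee that cannot be below 2 unless P = NP. Bounding $OPT$ by a packing of cuts, as is done for matchings in [10], leads to the Held–Karp bound [9] on the tour of $V$. That bound can be almost $2\,OPT$. Indeed, consider the distances in a star with $2^i$ edges of length $2^{-i}$ for each $i=1,\ldots,m$. Every tour, even a fractional one, has length $2m$. But joining all nodes of $Q$ to the one nearest the center shows that $f(Q)\le m+2$ for every $Q$.

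We answer the question affirmatively, with ratio $2-(\ln2)/3$ for every metric graph. The algorithm relaxes the distance function $v\mapsto d(v,Q)$ to a Lipschitz function $y$, and keeps the nodes from which $y$ cannot descend steeply. If no set obtained in this way has a heavy spanning tree, the steepest-descent paths of $y$ yield a linear inequality that excludes $y$.

For weights in $[1,\Delta]$, a second algorithm has ratio $(\Delta+1/\Delta)/2$. When $\Delta=1+1/j$ for a positive integer $j$, any smaller constant would give a ratio below 2 for vertex cover. In particular, assuming that this is impossible, the threshold is $5/4$ on the graphs with weights 1 and 2 that give the $K$-set lower bound in [8].

Section 2 contains the lower bounds, and Sections 3 and 4 contain the two algorithms. We repeatedly use the following consequence of Kruskal's algorithm. If $\kappa_Q(t)$ is the number of components formed on $Q$ by the edges of weight at most $t$, then

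$$f(Q)=\int_0^\infty(\kappa_Q(t)-1)\,dt. \tag{1}$$

## 2 Hardness results

The reduction attaches pendant nodes to a graph, a device used by Bauer, Hakimi and Schmeichel [2] for toughness. As in [1], the optimum becomes an explicit function of the independence number.

**Proposition 2.1** *Let $j$ be a positive integer, $\Delta=1+1/j$, and $1\le\rho<(\Delta+1/\Delta)/2$. Suppose that the MST-remote subset problem has a polynomial time $\rho$-approximation on metric graphs with weights $1$ and $\Delta$. Then vertex cover has a polynomial time approximation with a constant ratio smaller than 2.*

**Proof** Let $H$ be a graph with $N$ nodes and independence number $\alpha$. Form $H'$ by attaching $j$ new pendant nodes to each node of $H$. Give weight 1 to the edges of $H'$ and weight $\Delta$ to all other pairs. This is metric because $\Delta\le2$. Let $c(Q)$ be the number of components induced by $Q$ in $H'$. By (1),

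$$j(f(Q)+\Delta)=j|Q|+c(Q).$$

Adding a pendant node increases this quantity, so we may assume that $Q$ consists of all pendant nodes and a set $B$ of nodes of $H$. Then $|Q|=jN+|B|$ and $c(Q)=c(B)+j(N-|B|)$. With $J=j(j+1)$, we obtain $j(f(Q)+\Delta)=JN+c(B)$. One node from each component of $B$ gives an independent set of size $c(B)$. Hence

$$j(OPT+\Delta)=JN+\alpha, \tag{2}$$

and a $\rho$-approximate solution yields an independent set $I$ with $JN+|I|\ge(JN+\alpha)/\rho$.

By the theorem of Nemhauser and Trotter [16], it suffices to approximate vertex cover on graphs whose minimum cover has at least $N/2$ nodes. Since $(\Delta+1/\Delta)/2=1+1/(2J)$, there is a constant $\delta>0$ with $(J+\frac12-\delta)/\rho\ge J+\delta$. We output the complement of $I$. If $\alpha\le(\frac12-\delta)N$, every cover has ratio at most $2/(1+2\delta)$. Otherwise $|I|\ge\delta N$, and our cover has ratio at most $2(1-\delta)$. □

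**Corollary 2.2** *Under the Unique Games Conjecture, it is NP-hard to approximate the metric MST-remote subset problem within any constant below $5/4$. Without the conjecture, it is NP-hard within any constant below $(3-1/\sqrt2)/2\approx1.146$. Both statements hold with weights 1 and 2.*

**Proof** Take $j=1$. Khot and Regev [12] proved that, under the conjecture, vertex cover is NP-hard to approximate within any constant below 2. Khot, Minzer and Safra [11] proved that, for each small fixed $\delta>0$, it is NP-hard to distinguish $\alpha\ge(1-1/\sqrt2-\delta)N$ from $\alpha\le\delta N$. Apply Proposition 2.1 and (2), respectively. □

A recent preprint [17] states that vertex cover is NP-hard to approximate within every constant below 2, with no conjecture. Given that result, all the lower bounds supplied by Proposition 2.1 require only P ≠ NP.

## 3 An approximation algorithm for the metric case

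Throughout this section $G$ is metric and $\gamma=2-(\ln2)/3$.

**Theorem 3.1** *In a metric graph, a set $S$ with $OPT\le\gamma f(S)$ can be computed in deterministic polynomial time.*

A function $y:V\to\mathbb R$ is *Lipschitz* if $|y(u)-y(v)|\le d(u,v)$ for all $u,v$. The main example is $h_Q(v)=\min_{u\in Q}d(v,u)$. For any function $y$, put

$$Z_y(u,v)=\frac{d(u,v)+y(v)-y(u)}2 .$$

This is affine in $y$, and it satisfies

$$Z_y(u,v)+Z_y(v,u)=d(u,v),\qquad Z_y(u,w)\le Z_y(u,v)+Z_y(v,w).$$

If $y$ is Lipschitz, then also $0\le Z_y(u,v)\le d(u,v)$.

**Legs:** Fix $T=MST(V)$ and root it at a node $o$. We use its usual decomposition into long paths. At every node with children, mark the first edge of a longest downward path. From a childless node $q$, walk upward until an unmarked edge has been traversed or $o$ is reached. The resulting path is the *leg* of $q$, and its length is $\ell_q$. Sums over $q$ will range over the childless nodes.

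The legs partition the edges of $T$, so $\sum_q\ell_q=f(V)$. They also have the following property.

(L) If $w$ is a node of the leg of $q$ other than its top, and the part of the leg from $q$ to $w$ has length $s$, then all descendants of $w$ are within distance $s$ of $w$.

Our first lemma refines the inequality $f(Q)\le2f(V)$ with the help of a second tree. The auxiliary edge weights in its proof are those of Mehlhorn [15], and the degree count is of the kind used by Goemans and Williamson [5].

**Lemma 3.2** *Let $Q$ be nonempty and $h=h_Q$. Let $R\subseteq V$, and let $F$ be a rooted spanning tree of $R$, with each edge $(p,p')$ directed from child to parent. Then*

$$f(Q)\le\sum_{(p,p')\in F}Z_h(p,p')+\sum_q\min\Big\{2\ell_q-\min\{h(q),2\ell_q\},\ \ \ell_q+\min_{p\in R}Z_h(q,p)\Big\}.$$

*The set $R$ may be empty, in which case $F$ is empty and the minimum over $R$ is $+\infty$.*

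**Proof** For $r\ge0$, let $\Gamma_r$ be the graph whose nodes are the $v$ with $h(v)\le r$, and whose edges are the pairs with

$$d(u,v)+h(u)+h(v)\le2r.$$

Since $h$ is Lipschitz, both ends of such a pair are nodes of $\Gamma_r$. Each node of $\Gamma_r$ is equal or adjacent to a nearest node of $Q$. If $u$ and $v$ are adjacent, their nearest nodes of $Q$ are within distance $2r$ of each other. Two nodes of $Q$ are adjacent exactly when their distance is at most $2r$. Thus every component of $\Gamma_r$ meets $Q$, and there are $c(r)=\kappa_Q(2r)$ components. By (1),

$$f(Q)=\int_0^\infty2(c(r)-1)\,dr.$$

Call an ordered pair $(u,v)$ *open at $r$* if $h(u)\le r<h(u)+Z_h(u,v)$. It is open during an interval of length $Z_h(u,v)$. The definition of $\Gamma_r$ gives:

(O) If $u$ lies in a component of $\Gamma_r$ that does not contain $v$, then $(u,v)$ is open at $r$.

Let $T_Q$ be the union of the paths of $T$ from $Q$ to $o$. Let $m(r)$ count the open pairs $(u,v)$ such that $uv$ is an edge of $T_Q$. Both orientations are considered, so $\int_0^\infty m(r)\,dr=l(T_Q)$. Let $m_F(r)$ count the open directed edges of $F$. Call a component of $\Gamma_r$ *pendant* if it does not contain $o$ and exactly one edge of $T_Q$ leaves it. Let $k(r)$ count the pendant components disjoint from $R$. We claim that

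$$2(c(r)-1)\le m(r)+m_F(r)+k(r). \tag{3}$$

We may assume $c(r)\ge2$. Then at least one edge of $T_Q$ leaves each component. At least two do so unless the component is pendant or contains $o$. By (O),

$$2c(r)\le m(r)+1+(\text{number of pendant components}).$$

A component that meets $R$ but does not contain the root of $F$ is left by a directed edge of $F$, which is open by (O). Hence at most $m_F(r)+1$ components meet $R$. This proves (3).

We now charge $m(r)$ and $k(r)$ to the legs. Suppose that the leg of $q$ has an edge in $T_Q$. Let $w_q$ be its lowest node in $T_Q$, and let $s_q$ be the length of the leg below $w_q$. The leg contributes $\ell_q-s_q$ to $l(T_Q)$.

Assign each pendant component to the leg containing its leaving edge. The component contains all of $T_Q$ below that edge. Thus a component assigned to the leg of $q$ contains $w_q$, and there is at most one such component for each $r$. Let $\tau_q$ be the measure of the set of $r$ for which this component exists and is disjoint from $R$. Integrating (3) gives

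$$f(Q)\le\sum_{(p,p')\in F}Z_h(p,p')+\sum_q(\ell_q-s_q+\tau_q),$$

where legs with no edge in $T_Q$ are omitted. The terms of the lemma are nonnegative, so it remains to bound $\ell_q-s_q+\tau_q$ in two ways for the other legs.

First, whenever a component is assigned to the leg, one of the edges above $w_q$ is open in the upward direction. Hence $\tau_q\le\ell_q-s_q$. The subtree rooted at $w_q$ contains a node of $Q$, so (L) gives $h(q)\le2s_q$. Therefore

$$\ell_q-s_q+\tau_q\le2\ell_q-h(q).$$

Second, let $p\in R$. For every $r$ counted in $\tau_q$, the pair $(w_q,p)$ is open. Hence

$$\tau_q\le Z_h(w_q,p)\le Z_h(w_q,q)+Z_h(q,p)\le s_q+Z_h(q,p),$$

and $\ell_q-s_q+\tau_q\le\ell_q+Z_h(q,p)$. □

**Slope rounding:** Given a Lipschitz function $y$, define

$$\operatorname{sl}(v)=\max\Big\{0,\ \max_{u\ne v}\frac{y(v)-y(u)}{d(u,v)}\Big\},\qquad R_\theta=\{v:\operatorname{sl}(v)\le\theta\}.$$

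For $0\le\theta\le1$ these sets are nonempty and nested, and $R_1=V$. We return the set $S$ among them with the largest value of $f$. There are at most $n$ candidates.

**Lemma 3.3** *Let $y$ be a rational Lipschitz function, and let $S$ be obtained from it by slope rounding. In polynomial time we can compute an affine function $A:\mathbb R^V\to\mathbb R$ such that*

*(i) $f(Q)\le A(h_Q)$ for every nonempty $Q\subseteq V$, and*

*(ii) $A(y)\le\gamma f(S)$.*

*The encoding length of $A$ is bounded by a polynomial in that of $G$, independently of $y$.*

**Proof** *Descent paths.* If $\operatorname{sl}(v)>0$, choose a node $v^+$ attaining the maximum in the definition of $\operatorname{sl}(v)$. Then $y(v^+)<y(v)$. Also $\operatorname{sl}(v^+)\le\operatorname{sl}(v)$, since otherwise

$$y(v)-y(v^{++})>\operatorname{sl}(v)\big(d(v,v^+)+d(v^+,v^{++})\big)\ge\operatorname{sl}(v)\,d(v,v^{++}),$$

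contrary to the definition of $\operatorname{sl}(v)$.

Fix a childless node $q$ of $T$. Repeating the step $v\mapsto v^+$ produces a path $q=p_0,p_1,\ldots,p_k$ with $\operatorname{sl}(p_k)=0$. Let $x_i$ be the length of this path up to $p_i$. For any $g:V\to\mathbb R$, let $\hat g_q:[0,\infty)\to\mathbb R$ take the value $g(p_i)$ at $x_i$, be linear between consecutive $x_i$, and be constant after $x_k$.

Put $\lambda_q(x)=\operatorname{sl}(p_i)$ for $x_i\le x<x_{i+1}$, and $\lambda_q(x)=0$ for $x\ge x_k$. The function $\lambda_q$ is nonincreasing, takes values in $[0,1]$, and is the rate of decrease of $\hat y_q$.

*Construction of $A$.* For $\theta\ge0$, let $p(q,\theta)$ be the first node of this path in $R_\theta$. Define two affine functions of $g$:

$$a_q(g)=2\ell_q-\big(g(q)-\hat g_q(2\ell_q)\big),\qquad b_{q,\theta}(g)=\ell_q+Z_g\big(q,p(q,\theta)\big).$$

Let $e_{q,\theta}$ be whichever of these two functions has the smaller value at $y$, breaking ties in favor of $a_q$. Root $F_\theta=MST(R_\theta)$ arbitrarily, and set

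$$A_\theta(g)=\sum_{(p,p')\in F_\theta}Z_g(p,p')+\sum_qe_{q,\theta}(g).$$

We also allow $\theta=-1$, for which $R_\theta$ and $F_\theta$ are empty and $e_{q,\theta}=a_q$. The function $A_\theta$ depends on $\theta$ only through $R_\theta$, so there are at most $n+1$ of these functions. Let $A$ be one with the smallest value at $y$. Its coefficients are determined by the weights of $G$ and by the selected paths and trees, which gives the bound on encoding length.

*Proof of (i).* If $g=h_Q$, then $\hat g_q$ is nonnegative and changes at rate at most 1. Hence $g(q)-\hat g_q(2\ell_q)\le\min\{g(q),2\ell_q\}$. It follows that both $a_q(h_Q)$ and $b_{q,\theta}(h_Q)$ are at least the term for $q$ in Lemma 3.2 with $R=R_\theta$. Thus every $A_\theta$ satisfies (i).

*Proof of (ii).* We average over $\theta$. Let $\theta=-1$ with probability $1/3$, and distribute the remaining probability on $[0,1/2]$ with density $2/(3(1-t)^2)$. For $0\le u\le1/2$ we have $\Pr[\theta<u]=(1+u)/(3(1-u))$. Consequently

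$$(1-u)\Pr[\theta<u]\le\frac{1+u}3\qquad(0\le u\le1). \tag{4}$$

For an edge $(p,p')$ of $F_\theta$, the condition $\operatorname{sl}(p')\le\theta$ gives $Z_y(p,p')\le\frac{1+\theta}2d(p,p')$. Since $l(F_\theta)\le f(S)$,

$$\mathbb E\sum_{(p,p')\in F_\theta}Z_y(p,p')\le f(S)\int_0^{1/2}\frac{1+t}{3(1-t)^2}\,dt=\frac{2-\ln2}3f(S). \tag{5}$$

We next show that every leg satisfies

$$\mathbb E\,e_{q,\theta}(y)\le\tfrac43\ell_q. \tag{6}$$

Write $\ell=\ell_q$, $\lambda=\lambda_q$ and $\beta=\int_0^{2\ell}\lambda(x)\,dx$. Then $a_q(y)=2\ell-\beta$. If $\beta\ge\ell$, (6) is immediate, so assume $\beta<\ell$.

Each step of the descent path has $Z_y(p_i,p_{i+1})=\frac12(1-\operatorname{sl}(p_i))\,d(p_i,p_{i+1})$. Summing over the steps before $p(q,\theta)$ and using the triangle inequality for $Z_y$, we get

$$e_{q,\theta}(y)\le\ell+\min\Big\{\ell-\beta,\ \frac12\int_{\{x:\lambda(x)>\theta\}}(1-\lambda(x))\,dx\Big\}. \tag{7}$$

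This also holds for $\theta=-1$, when the integral is infinite.

Since $\frac12\int_0^{2\ell}(1-\lambda(x))\,dx=\ell-\beta/2\ge\ell-\beta$, there is a $z\in[0,2\ell]$ with

$$\frac12\int_0^z(1-\lambda(x))\,dx=\ell-\beta.$$

Because $\lambda$ is nonincreasing, $\{x:\lambda(x)>\theta\}$ is an initial interval of $[0,\infty)$. The minimum in (7) is therefore the integral of $(1-\lambda)/2$ over the intersection of that interval with $[0,z]$. By (4), its expectation is

$$\frac12\int_0^z(1-\lambda(x))\Pr[\theta<\lambda(x)]\,dx\ \le\ \frac16\int_0^z(1+\lambda(x))\,dx\ =\ \frac13\Big(\ell-\beta+\int_0^z\lambda(x)\,dx\Big)\ \le\ \frac\ell3 .$$

This proves (6). Finally, $\sum_q\ell_q=f(V)\le f(S)$, so (5) and (6) give

$$A(y)\le\mathbb E\,A_\theta(y)\le\Big(\frac{2-\ln2}3+\frac43\Big)f(S)=\gamma f(S).\qquad\square$$

We finish with the round-or-cut method of Carr, Fleischer, Leung and Phillips [4]. We use the ellipsoid method in the following form [6, Chapter 6]. Given a bound on the encoding length of the inequalities defining a rational polyhedron, and a separation oracle for it, one can find a point of the polyhedron or establish that it is empty in oracle-polynomial time.

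**Proof of Theorem 3.1** Scale the weights to integers, and let $D$ be the largest weight. Let $\mathcal A$ be the family of all affine functions that Lemma 3.3 can produce for $G$. It is finite, since their encoding lengths are bounded. For an integer $M$, consider the polytope

$$P_M=\{y\in[0,D]^V:\ y\text{ is Lipschitz, and }A(y)\ge M\text{ for all }A\in\mathcal A\}.$$

If $M\le OPT$, then by (i) it contains $h_Q$ for an optimal $Q$.

Run the ellipsoid method on $P_M$, answering a query $y$ as follows. If $y$ violates a box constraint or a Lipschitz constraint, return that constraint. Otherwise compute $S$ and $A$ as in Lemma 3.3. If $A(y)<M$, return the violated constraint $A\ge M$. If $A(y)\ge M$, stop; by (ii) we have found a set with $\gamma f(S)\ge M$.

Until we stop, all our answers are valid separations. If the method outputs a point of $P_M$, applying the same procedure to that point makes us stop. Thus, in polynomial time, we either find $S$ with $\gamma f(S)\ge M$ or learn that $OPT<M$.

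The first outcome is available for $M=f(V)$, and the second for $M=2f(V)+1$. Binary search gives an integer $M$ and a set $S$ with $\gamma f(S)\ge M$ and $OPT<M+1$. Since $OPT$ is an integer, $OPT\le\gamma f(S)$. □

## 4 Bounded weight case

When the weights are comparable, we can relax membership in $Q$ directly. The triangle inequality is not needed in this section.

**Theorem 4.1** *Let $\Delta>1$ be rational. If all weights lie in $[1,\Delta]$, a set $S$ with $OPT\le\frac12(\Delta+1/\Delta)f(S)$ can be computed in deterministic polynomial time.*

**Proof** By trying all possibilities, we may assume that we know a node $o$ of an optimal set. Let $E_t$ be the set of edges of weight at most $t$. For $x\in[0,1]^V$ with $x_o=1$, define

$$W_t(x)=\max_{\text{forests }F\subseteq E_t}\ \sum_{uv\in F}(x_u+x_v-1),\qquad U(x)=\Delta\sum_{v\ne o}x_v-\int_1^\Delta W_t(x)\,dt .$$

Formula (1) can be written as

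$$f(Q)=\Delta(|Q|-1)-\int_1^\Delta\big(|Q|-\kappa_Q(t)\big)\,dt. \tag{8}$$

If $x$ is the indicator vector of a set $Q$ containing $o$, then $W_t(x)=|Q|-\kappa_Q(t)$, and so $U(x)=f(Q)$.

The function $U$ is a minimum of finitely many affine functions of polynomial encoding length. At a given $x$, one attaining the minimum is found by computing a maximum weight forest in each distinct $E_t$. Hence the ellipsoid method [6] finds a maximizer $x$ of $U$ in polynomial time, and $U(x)\ge OPT$.

We return the best of the sets $S_\theta=\{v:x_v\ge\theta\}$, $0<\theta\le1$. All of them contain $o$. For the analysis, define on $[0,1]$

$$\Phi(a)=\min\Big\{\Delta a,\ \frac a\Delta+\frac{\Delta-1/\Delta}2\Big\},\qquad\mu(a)=\min\Big\{\Delta a,\ \frac{\Delta+1}2-a\Big\}.$$

Both minima change branch at $a=1/2$. The function $\Phi$ increases from $0$ to $(\Delta+1/\Delta)/2$, and $0\le\mu(a)\le\Delta/2$. Moreover,

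$$\Delta(\Phi(a)-a)=(\Delta-1)\mu(a). \tag{9}$$

In particular, $\Phi(b)\le b+(\Delta-1)/2$. Thus $\Phi(\min\{a,b\})$ is at most $\Delta a$, and also at most $(a+b-1)+\big((\Delta+1)/2-a\big)$. Therefore

$$\Phi(\min\{a,b\})\le\max\{0,a+b-1\}+\mu(a). \tag{10}$$

Build a forest $F_t\subseteq E_t$ greedily, scanning the edges $uv$ in nonincreasing order of $\min\{x_u,x_v\}$. For every $\theta$, the edges inside $S_\theta$ are scanned first, so $F_t$ contains exactly $|S_\theta|-\kappa_{S_\theta}(t)$ of them. Integrating (8) over $\theta$ gives

$$\int_0^1f(S_\theta)\,d\Phi(\theta)=\Delta\sum_{v\ne o}\Phi(x_v)-\int_1^\Delta\sum_{uv\in F_t}\Phi(\min\{x_u,x_v\})\,dt. \tag{11}$$

Root each tree of $F_t$, using $o$ as the root of its own tree. Apply (10) to each edge, taking $a$ to be the value of $x$ at the child. Different edges have different children, and $o$ is never a child. The edges with $x_u+x_v>1$ form a subforest. Hence

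$$\sum_{uv\in F_t}\Phi(\min\{x_u,x_v\})\le W_t(x)+\sum_{v\ne o}\mu(x_v).$$

Substituting this in (11) and using (9), we obtain

$$\Phi(1)\max_\theta f(S_\theta)\ \ge\ \int_0^1f(S_\theta)\,d\Phi(\theta)\ \ge\ U(x)\ \ge\ OPT.\qquad\square$$

**Corollary 4.2** *Assume that vertex cover has no polynomial time approximation with a constant ratio below 2. For every positive integer $j$, the best constant ratio achievable in polynomial time for the MST-remote subset problem with weights in $[1,1+1/j]$ is exactly $1+\frac1{2j(j+1)}$. For weights in $[1,2]$ it is $5/4$.*

**Proof** Combine Theorem 4.1 with Proposition 2.1. □

## 5 Concluding remarks

The main remaining problem is to close the gap between $5/4$ and $2-(\ln2)/3$ for general metric graphs. We have no example showing that the analysis of slope rounding is tight. Theorem 4.1 gives the better guarantee whenever the largest weight is at most $3.2$ times the smallest, but we have matched it with a lower bound only for $\Delta=1+1/j$.

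Both algorithms use the ellipsoid method, and combinatorial versions would be welcome. Neither rounding controls the number of selected nodes, so our results do not improve the ratio for the MST-remote $K$-set problem.

## References

[1] A. Ahadi, M. Alimi, S. Alipour, and S. Tayefeh, Remote Matching: Exact-Cardinality Approximation and Tight UGC Hardness, arXiv:2609.26671 (2026).

[2] D. Bauer, S. L. Hakimi, and E. Schmeichel, Recognizing Tough Graphs is NP-hard, *Discrete Applied Mathematics* **28** (1990), 191–195.

[3] C. Bazgan, S. Toubaline, and D. Vanderpooten, Critical Edges/Nodes for the Minimum Spanning Tree Problem: Complexity and Approximation, *J. Combinatorial Optimization* **26** (2013), 178–189.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, Strengthening Integrality Gaps for Capacitated Network Design and Covering Problems, *Proc. 11th ACM-SIAM SODA* (2000), 106–115.

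[5] M. X. Goemans and D. P. Williamson, A General Approximation Technique for Constrained Forest Problems, *SIAM J. Computing* **24** (1995), 296–317.

[6] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[7] M. M. Halldórsson, K. Iwano, N. Katoh, and T. Tokuyama, Finding Subsets Maximizing Minimum Structures, *SIAM J. Discrete Mathematics* **12** (1999), 342–359.

[8] M. M. Halldórsson, K. Iwano, N. Katoh, and T. Tokuyama, Finding Subsets Maximizing Minimum Structures, IPSJ SIG Notes, Algorithms 42-13 (1994). Journal version: [7].

[9] M. Held and R. M. Karp, The Traveling-Salesman Problem and Minimum Spanning Trees, *Operations Research* **18** (1970), 1138–1162.

[10] S. Iwata and R. Ravi, Approximating Max-Min Weighted $T$-joins, *Operations Research Letters* **41** (2013), 321–324.

[11] S. Khot, D. Minzer, and M. Safra, Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion, *Annals of Mathematics* **198** (2023), 1–92; and On Independent Sets, 2-to-2 Games and Grassmann Graphs, *Theory of Computing* **21**(10) (2025), 1–55.

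[12] S. Khot and O. Regev, Vertex Cover Might Be Hard to Approximate to within $2-\varepsilon$, *J. Computer and System Sciences* **74** (2008), 335–349.

[13] A. Linhares and C. Swamy, Improved Algorithms for MST and Metric-TSP Interdiction, *Proc. 44th ICALP* (2017); arXiv:1706.00034.

[14] J. Luo, C. Wang, C. Wang, and W. Yu, Two $(2+\epsilon)$-Approximation Algorithms for Minimum Spanning Tree Interdiction, arXiv:2611.24526 (2026).

[15] K. Mehlhorn, A Faster Approximation Algorithm for the Steiner Problem in Graphs, *Information Processing Letters* **27** (1988), 125–128.

[16] G. L. Nemhauser and L. E. Trotter, Vertex Packings: Structural Properties and Algorithms, *Mathematical Programming* **8** (1975), 232–248.

[17] OpenAI, The Factor-Two Hardness Threshold for Vertex Cover, *Preprint* (September 2026), github.com/openai/math.

[18] A. Z. Zelikovsky, An 11/6-Approximation Algorithm for the Network Steiner Problem, *Algorithmica* **9** (1993), 463–470.
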